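# How Slowly Must Curvature Drift for Cautious Momentum to Tolerate More Coupling?

Claude

*Autonomous unpublished manuscript*

## Abstract

On quadratics with a common minimizer and arbitrarily changing Hessians, raw cautious momentum with a fixed accelerated tuning is known to tolerate relative coordinate coupling of order $\kappa^{-1/2}$ and no more. Here $\kappa$ is the diagonal curvature ratio. We study how far this threshold improves when the Hessians drift at relative rate at most $\delta\le1$ per iteration. Our results concern the same tuning, zero initial momentum, large $\kappa$, and the worst case over finite dimensions.

If the diagonal and the normalized coupling matrix both obey the drift bound, the threshold is $\Theta(1/(1+\delta\sqrt\kappa))$. In particular, the method tolerates a small constant coupling on a fixed Hessian, which answers an open question. If only the diagonal obeys the bound, we construct a second instability that holds the threshold at $\Theta(\kappa^{-1/6})$ throughout $\kappa^{-1/2}\log\kappa\le\delta\le\kappa^{-1/3}$. This instability begins at exactly $\delta=\kappa^{-1/2}$: the threshold is constant there, but polynomially small at $\delta=k\kappa^{-1/2}$ for every fixed $k>1$. For $1<k<\log\kappa$, our bounds on its exponent differ by at most ten percent. A constant factor below the thresholds we determine, the method reaches relative error $\varepsilon$ in $O(\sqrt\kappa\log\kappa\log(\kappa/\varepsilon))$ gradient evaluations.

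## 1 Introduction

A cautious optimizer moves a coordinate only when its momentum and gradient agree in sign, and it keeps the momentum when they disagree (Liang et al., 2026). Anonymous (2026) analyzed the unnormalized rule on time-varying quadratics with a common minimizer. For one accelerated tuning, they proved convergence under relative off-diagonal coupling $\rho\le0.1865/\sqrt\kappa$. They also constructed divergence at $\rho\ge0.4/\sqrt\kappa$ for large $\kappa$.

Their divergent example changes diagonal entries by a factor of order $\kappa$ in one iteration. It therefore leaves room for much better guarantees when curvature evolves gradually. At the opposite extreme, they ask whether a single fixed Hessian could cause divergence at coupling of order $\kappa^{-1/2}$.

**Main question.** *How far can the $\kappa^{-1/2}$ coupling threshold be improved by limiting the rate at which the Hessian changes?*

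The answer depends on what is limited. We consider *full drift*, which restricts both the diagonal and the coupling matrix, and *diagonal drift*, which leaves the coupling free to vary within its norm bound.

### 1.1 Our Contributions

All statements use the tuning (2.2), zero initial momentum, and sufficiently large $\kappa$. Table 1 summarizes them.

1. **A tight threshold under full drift.** We construct divergence at coupling $O(1/(\delta\sqrt\kappa))$ and prove accelerated convergence at a matching order (Theorem 2.1). Thus any constant drift rate, however small, leaves the threshold at order $\kappa^{-1/2}$. A fixed Hessian cannot cause divergence below a universal constant coupling.

2. **A $\kappa^{-1/6}$ barrier under diagonal drift.** A different construction stores momentum in a coordinate while its curvature falls. As a result, slowing the diagonal from $\delta=\kappa^{-1/3}$ to $\delta=\kappa^{-1/2}\log\kappa$ improves the threshold by at most a constant factor. We prove that the exponent $1/6$ is exact (Theorem 2.2).

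3. **A sharp critical drift rate.** Under diagonal drift $k/\sqrt\kappa$ with $k$ fixed, the threshold stays bounded away from zero as $\kappa\to\infty$ if and only if $k\le1$.

**Table 1.** Coupling thresholds.

| Drift rate | Full drift | Diagonal drift |
|---|---|---|
| $0\le\delta\le\kappa^{-1/2}$ | $\Theta(1)$ | $\Theta(1)$ |
| $\kappa^{-1/2}<\delta<\kappa^{-1/2}\log\kappa$ | $\Theta(1/(\delta\sqrt\kappa))$ | bounds in Theorem 2.2 |
| $\kappa^{-1/2}\log\kappa\le\delta\le\kappa^{-1/3}$ | $\Theta(1/(\delta\sqrt\kappa))$ | $\Theta(\kappa^{-1/6})$ |
| $\kappa^{-1/3}\le\delta\le1$ | $\Theta(1/(\delta\sqrt\kappa))$ | $\Theta(1/(\delta\sqrt\kappa))$ |

### 1.2 Related Work

**Cautious momentum.** Liang et al. (2026) prove energy decrease in continuous time and one-step loss comparisons in discrete time. Chang & Yuan (2025) give a stochastic example on which Cautious Adam fails to converge. The closest work is Anonymous (2026), whose model and tuning we adopt. We also borrow two of their ideas: summing scalar Lyapunov inequalities against the coupling bound, and placing time-shifted copies of a scalar trajectory in different coordinates. Their estimates do not depend on a drift rate. We need curvature-dependent Lyapunov functions, different scalar trajectories, and coupling matrices that can vary slowly.

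**Time-varying objectives.** The sector analysis of Lessard et al. (2016) permits a different objective at every iteration, without a rate restriction. Padmanabhan & Seiler (2022) apply parameter-varying methods to gradient descent with changing step sizes. Van Scoy & Bianchin (2025) bound the rates of linear algorithms that track a moving solution. Here the solution is fixed and the update is nonlinear.

**Converse small-gain results.** Building a destabilizing feedback from an input with large gain is classical in robust control (Shamma, 1991; Megretski & Treil, 1993). Poolla & Tikku (1995) treat slowly varying perturbations of linear systems. Lemma 5.1 follows this tradition, with the added requirements of symmetry, zero diagonal, and a prescribed drift rate.

## 2 Curvature drift and main results

### 2.1 Problem setting and algorithm

Let $0<\mu\le L$ and $\kappa=L/\mu$. Iteration $t$ supplies the gradient $g_t=H_t(x_t-x^\star)$, where

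$$
H_t=D_t^{1/2}(I+E_t)D_t^{1/2},\qquad E_t=E_t^\top,\qquad \operatorname{diag}E_t=0,\qquad \|E_t\|\le\rho<1. \tag{2.1}
$$

The matrix $D_t$ is diagonal with entries $d_{t,i}\in[\mu,L]$. Vector norms are Euclidean and matrix norms are operator norms. Starting from $v_0=0$, the method is

$$
\begin{gathered}
v_{t+1}=\beta v_t+g_t,\qquad x_{t+1,i}=x_{t,i}-\eta v_{t+1,i}\mathbf 1\{v_{t+1,i}g_{t,i}>0\},\\
\eta=\frac1{16L},\qquad \beta=1-\frac1{4\sqrt\kappa}.
\end{gathered}\tag{2.2}
$$

A sequence satisfying (2.1) has **diagonal drift $\delta$** if
$$|\log(d_{t+1,i}/d_{t,i})|\le\delta\quad\text{for all }t,i.$$
It has **full drift $\delta$** if, in addition, $\|E_{t+1}-E_t\|\le\delta$ for all $t$.

We say that a class of sequences *admits divergence* if it contains a predetermined, eventually periodic sequence in some finite dimension along which $\|x_t-x^\star\|$ grows at least geometrically from some initial point.

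We use one earlier result.

**Known bound** (Anonymous, 2026, Theorem 2.1(i)). *There is a universal $C_*$ such that, under (2.1)–(2.2) with $\rho\le373/(2000\sqrt\kappa)$,*
$$
\|x_t-x^\star\|\le2\exp\Big[-\frac{t}{C_*\sqrt\kappa\log(8\sqrt\kappa)}\Big]\|x_0-x^\star\|. \tag{2.3}
$$

### 2.2 Main results

Put
$$
k=\max\{1,\delta\sqrt\kappa\},\qquad \alpha(k)=\frac16\Big(1-\frac1k\Big),\qquad \alpha'(k)=\frac{8k+1}{8k+2}\,\alpha(k).
$$
There are universal constants $c,C,\kappa_0>0$ for which both theorems below hold for all $\kappa\ge\kappa_0$ and $\delta\in[0,1]$.

**Theorem 2.1 (Full drift).** *Consider (2.1)–(2.2) with full drift $\delta$.*

(i) ***Accelerated convergence.*** *If $\rho\le c/k$, then in every finite dimension, for every such sequence, every $x_0$, and every $t\ge0$,*
$$
\|x_t-x^\star\|\le\frac{C\sqrt\kappa}{k}\exp\Big[-\frac{t}{C\sqrt\kappa\log\kappa}\Big]\|x_0-x^\star\|. \tag{2.4}
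$$

(ii) ***Divergence.*** *If $C/k\le\rho<1$, the class admits divergence.*

**Theorem 2.2 (Diagonal drift).** *Consider (2.1)–(2.2) with diagonal drift $\delta$.*

(i) ***Accelerated convergence.*** *If $\rho\le c\min\{1/k,\kappa^{-\alpha(k)}\}$, then (2.4) holds with the same uniformity.*

(ii) ***Divergence.*** *If $C\min\{1/k,\kappa^{-\alpha'(k)}\}\le\rho<1$, the class admits divergence.*

The dimensions of the divergent examples depend on the parameters, and we do not optimize them.

### 2.3 Consequences of the main results

Define the threshold of a class as the supremum of the $\rho<1$ for which all its trajectories converge. If $k\ge\log\kappa$, both $\kappa^{-\alpha(k)}$ and $\kappa^{-\alpha'(k)}$ are $\Theta(\kappa^{-1/6})$. Also, $1/k\le\kappa^{-1/6}$ exactly when $\delta\ge\kappa^{-1/3}$. This gives Table 1. The critical drift rate follows from $\alpha(1)=0$ and $\alpha'(k)\ge0.9\,\alpha(k)>0$ for $k>1$.

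A fixed Hessian has $\delta=0$, so the method converges whenever $\rho\le c$. For large $\kappa$, this answers the fixed-Hessian question of Anonymous (2026) in the negative.

Estimate (2.4) gives relative error $\varepsilon\le1/2$ after $O(\sqrt\kappa\log\kappa\log(\kappa/\varepsilon))$ evaluations. Its exponential rate has the same order as (2.3), but its prefactor is larger when $\delta$ is small.

## 3 How drift affects the dynamics

### 3.1 The scalar recurrence

Translate $x^\star$ to zero and set
$$
r=1-\beta=\frac1{4\sqrt\kappa},\qquad y_t=\eta v_t,\qquad A_t=\eta D_t,\qquad K_t=\eta H_t=A_t+J_t,\qquad u_t=J_tx_t .
$$
Each coordinate has scaled curvature $a\in[r^2,1/16]$ and follows
$$
h=ax+u,\qquad p=\beta y+h,\qquad s=p\,\mathbf 1\{ph>0\},\qquad (x^+,y^+)=(x-s,\,p). \tag{3.1}
$$
Multiplying $x,y,u$ by a common nonzero number preserves this recurrence. The coupling bound gives
$$
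\sum_i\frac{u_{t,i}^2}{a_{t,i}}\le\rho^2B_t,\qquad B_t=\sum_ia_{t,i}x_{t,i}^2. \tag{3.2}
$$
We call $u^2/a$ the *cost* of a step and $ax^2$ its *output*. We write $z_\pm=\max\{\pm z,0\}$ and call $W=(ph)_+=sh$ the *work*.

### 3.2 Two sources of instability

This subsection is informal and is not used in the proofs.

Suppose a coordinate is at zero with momentum $Y$ and curvature $r^2$. Holding its gate open for $n$ steps carries it to distance about $nY$, at total cost about $r^2n^3Y^2$. Now remove the perturbation and raise the curvature. The gate freezes the position until the gradients cancel the momentum, which produces output about $nY^2$. This excursion is cheap, but something must supply its momentum.

*Drift can supply it.* The curvature reaches about $\delta/n$ before the gate reopens, so the return trip generates momentum about $\sqrt{\delta n}\,Y$. The process sustains itself when $n\approx1/\delta$. Comparing cost with output gives $\rho\approx r/\delta$.

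*Coupling can also supply it.* At the largest curvature, creating momentum $Y$ costs only $O(Y^2)$. A coordinate at zero then stores this momentum while its curvature falls. Taking $n\approx r^{-2/3}$ gives $\rho\approx r^{1/3}\approx\kappa^{-1/6}$. During storage, friction multiplies $Y^2$ by about $r^{1/k}$. This loss cancels the advantage at $k=1$.

### 3.3 Proof ideas

For convergence, we first bound output by work and cost. We then bound work by a small multiple of output, with a cost term that disappears under full drift. That term accounts for the difference between the two theorems. For divergence, we make both excursions precise and convert each into a Hessian sequence.

Below, $c$ and $C$ denote positive universal constants that may change between occurrences.

## 4 Proof of accelerated convergence

Increasing $\delta$ to $\kappa^{-1/2}$ if necessary, assume $\delta=4kr$. Let $M\ge10$ be a large universal constant, fixed in Section 4.3. The constants $c,C$ in the lemmas do not depend on $M$.

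If $\delta>1/(100M)$, then $k\ge\sqrt\kappa/(100M)$, and both convergence claims follow from (2.3). We may therefore set
$$
\lambda_*=M\delta\le\frac1{100},\qquad \Lambda=\log\frac1r\ge10,\qquad \gamma=\frac r\Lambda,\qquad \theta=\frac{1-1/\Lambda}{k}.
$$
For a parameter $\tau\in[0,1/100]$, associate three scales with each curvature $a$:
$$
\nu=\sqrt{a+\lambda_*^2},\qquad \sigma=\lambda_*+\tau\nu^\theta,\qquad \lambda=\max\{\lambda_*,\min\{\sigma,\sqrt a\}\}. \tag{4.1}
$$
Thus $40r\le\lambda_*\le\lambda\le\sigma\le1/50$ and $\nu\le0.26$.

Unindexed scalar quantities refer to one coordinate at time $t$. A bar denotes a parameter at time $t-1$, with the convention $H_{-1}=H_0$.

### 4.1 A Lyapunov function that controls output

Define
$$
\chi(z)=\mathbf 1\{z\le\lambda\}+\frac{\lambda_*\mathbf 1\{|z|\le\lambda_*\}}{\Lambda(r+|z|)},\qquad \psi(z)=\lambda+\int_z^\infty\chi .
$$
Let $P(x,y)=x^2\psi(y/x)$, with $P(0,y)=0$, and put
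$$
G_{\lambda,\sigma}(x,y)=\begin{cases}P(x,y)+y^2/\sigma,&xy\ge0,\\ \max\{P(x,y),\,y^2/\sigma\},&xy<0.\end{cases}
$$
Write $G_t=G_{\bar\lambda,\bar\sigma}(x_t,y_t)$, so that $G_t\ge\max\{\lambda_*x^2,y^2/\bar\sigma\}$. The second term of $\chi$ makes this function decrease during long runs of rejected updates.

**Lemma 4.1 (Output estimate).** *Under diagonal drift $\delta$, for every state and every $u$,*
$$
G_{t+1}\le(1-c\gamma)G_t-\Big(c-\frac2M\Big)ax^2+\frac{3W}\sigma+C\Big(\frac{\lambda_*}r+\frac{\sigma^2}a\Big)\frac{u^2}a .
$$

### 4.2 Two bounds on work

Let $N_\nu(x,y)=\max\{|y+\nu x|,\,3\nu|x|\}$ and
$$U_t=\frac{15N_{\bar\nu}(x_t,y_t)^2+y_t^2}{\bar\sigma}.$$

**Lemma 4.2 (Work under diagonal drift).** *If $M$ exceeds a universal constant, then under diagonal drift $\delta$, for every state and every $u$,*
$$
U_{t+1}\le U_t-\frac W\sigma+\frac CMax^2+C\Big(\frac{\lambda_*}r+\frac{\nu^3}{a\sigma}\Big)\frac{u^2}a .
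$$

**Lemma 4.3 (Work under full drift).** *Suppose the sequence has full drift $\delta$ and $\rho$ is below a universal constant. Along every trajectory there are numbers $\mathcal U_t$ satisfying*
$$
0\le\mathcal U_t\le\frac{C(B_t+\|y_t\|^2)}{\lambda_*},\qquad
\mathcal U_{t+1}\le\mathcal U_t-\sum_i\frac{W_{t,i}}{\lambda_*}+\frac CMB_t .
$$

Appendix A proves all three lemmas.

### 4.3 Combining the estimates

Let $C_M$ denote a constant that depends only on $M$.

*For full drift*, take $\tau=0$, $\Gamma=k^2$, and $\mathcal U_t$ from Lemma 4.3. Then $\sigma=\lambda_*=4Mkr$, so the coefficient of $u^2/a$ in Lemma 4.1 is at most $C_M\Gamma$.

*For diagonal drift*, take
$$
\tau=\frac{r^{2(1-\theta)/3}}{100},\qquad \Gamma=k^2+\kappa^{2\alpha(k)},\qquad \mathcal U_t=\sum_iU_{t,i}.
$$
Since $r^{-1/\Lambda}=e$, we have $1/\tau\le C\kappa^{2\alpha(k)}$. Moreover, $\nu^2\le17M^2k^2a$, and $k^{2\theta}\le k^{2/k}\le3$. Hence
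$$
\frac{\sigma^2}a\le\frac{2\lambda_*^2}{r^2}+C_M\tau^2r^{-2(1-\theta)}\le C_M\Gamma .
$$
If $a\ge\lambda_*^2$, then $\nu^3/(a\sigma)\le2\nu/\sigma\le2/\tau$. Otherwise $\nu^3/(a\sigma)\le3\lambda_*^2/r^2$. The coefficients of $u^2/a$ in Lemmas 4.1 and 4.2 are therefore at most $C_M\Gamma$.

In either case, put $\mathcal G_t=\sum_iG_{t,i}$ and $V_t=\mathcal G_t+3\,\mathcal U_t$. The work terms cancel, and (3.2) gives
$$
V_{t+1}\le V_t-c\gamma\mathcal G_t-\Big(c-\frac CM-C_M\Gamma\rho^2\Big)B_t .
$$
Fix $M$ so that $C/M\le c/4$. The coupling hypotheses of the theorems, with a small enough universal constant, give $C_M\Gamma\rho^2\le c/4$. In both cases $\mathcal U_t\le C(\mathcal G_t+B_t/\lambda_*)$. Since $\gamma\le\lambda_*$, we conclude that
$$
V_{t+1}\le(1-c\gamma)V_t. \tag{4.2}
$$
This holds for any initial momentum and implies $(x_t,y_t)\to0$.

When $y_0=0$, we have $V_0\le C\|x_0\|^2/\lambda_*$, while $V_t\ge\lambda_*\|x_t\|^2$ for every $t$. Thus $\|x_t\|\le C\lambda_*^{-1}e^{-c\gamma t}\|x_0\|$. Substituting $\lambda_*^{-1}\le\sqrt\kappa/k$ and $\gamma^{-1}\le C\sqrt\kappa\log\kappa$ proves part (i) of both theorems. $\square$

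## 5 Proof of divergence

### 5.1 From a scalar trajectory to admissible Hessians

A *pulse* is a finite trajectory of (3.1) that starts at $(0,0)$. Its perturbations are arbitrary, and its curvatures lie in $[r^2,1/16]$ and satisfy $|\log(a_{l+1}/a_l)|\le\delta$. Associate with it the sequences
$$\xi_l=\sqrt{a_l}\,x_l,\qquad \zeta_l=u_l/\sqrt{a_l},$$
extended by zero. For a vector $b$ supported on the steps of the pulse and satisfying $\langle b,\xi\rangle=1$, define
$$
R(\xi,\zeta,b)=\zeta b^\top+b\zeta^\top-\langle\zeta,\xi\rangle\,bb^\top . \tag{5.1}
$$
This matrix is symmetric and maps $\xi$ to $\zeta$. Let $S$ be the shift $(S\xi)_l=\xi_{l-1}$.

**Lemma 5.1 (Realization).** *Let $\kappa\ge\kappa_0$ and $\delta>0$. Suppose a pulse and a vector $b$ give $\|R\|<\rho<1$. Then the class with coupling $\rho$ and diagonal drift $\delta$ admits divergence. If also $\|SRS^\top-R\|<\delta/2$, so does the class with full drift $\delta$.*

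*Proof.* **Returning to rest.** Continue the pulse with constant curvature and $u=0$. By (4.2), applied in dimension one, its state $(x,y)$ becomes arbitrarily small. Three more steps, with gradients $-\beta y$, $x$, and $-\beta x$, produce the states $(x,0)$, $(0,x)$, and $(0,0)$. Remain at rest while the curvature returns to $a_0$, and add one more step at rest.

Extend $b$ by zero. These additions change $\zeta$ and $\langle\zeta,\xi\rangle$ by arbitrarily little, so the strict hypotheses persist. Let $T$ be the new length. The last entries of $\zeta$ and $b$ vanish, so we may now regard $S$ as the cyclic shift on $\mathbb R^T$.

**Adding growth.** For $\vartheta>1$, set
$$\xi^\vartheta_l=\vartheta^{-l}\xi_l,\qquad \zeta^\vartheta_l=\vartheta^{-l}\zeta_l,\qquad b^\vartheta_l=\vartheta^lb_l.$$
Choose $\vartheta$ close enough to one that $R^\vartheta=R(\xi^\vartheta,\zeta^\vartheta,b^\vartheta)$ satisfies the same strict inequalities.

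Use coordinates $j=0,\dots,T-1$. Coordinate $j$ rests at curvature $a_0$ until time $j$ and then repeats the pulse forever. A repetition that begins at time $t'$ is multiplied by $\vartheta^{t'}$. Let $\xi(t)$ and $\zeta(t)$ collect the prescribed values of $\sqrt a\,x$ and $u/\sqrt a$ across coordinates.

Define permutation matrices by $(\Pi_t\xi)_j=\xi_{(t-j)\bmod T}$. For $t\ge T$,
$$
\xi(t)=\vartheta^t\Pi_t\xi^\vartheta,\qquad \zeta(t)=\vartheta^t\Pi_t\zeta^\vartheta. \tag{5.2}
$$
The periodic matrices $R_t=\Pi_tR^\vartheta\Pi_t^\top$ therefore map $\xi(t)$ to $\zeta(t)$ for $t\ge T$. Since $\Pi_{t+1}=\Pi_tS^\top$, they satisfy
$$\|R_{t+1}-R_t\|=\|SR^\vartheta S^\top-R^\vartheta\|.$$

**Starting from zero momentum.** Add a coordinate $*$ with constant curvature, zero initial momentum, and no perturbation. Choose its curvature so that its position never vanishes. This is possible because, for each finite gate pattern, $x_{t,*}/x_{0,*}$ is a polynomial in the curvature with constant term one. Only countably many curvatures are excluded.

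Include this coordinate in $\xi(t)$ and $\zeta(t)$, and extend $R_t$ by zero. With $e_*$ its unit vector, put
$$R^0_t=R\big(\xi(t),\,\zeta(t),\,e_*/\xi_*(t)\big).$$
Then $R^0_t\xi(t)=\zeta(t)$. Because $\zeta_*(t)=0$, we have $\|R_t^0\|\to0$ for each fixed $t$ as $|x_{0,*}|\to\infty$.

Let $w_t=0$ for $t\le T$, and let $w_t$ then increase to one in finitely many increments of at most $\delta/4$. Set
$$\widetilde E_t=(1-w_t)R^0_t+w_tR_t.$$
This matrix maps $\xi(t)$ to $\zeta(t)$ at every time. Only finitely many $R_t^0$ occur, so a large $|x_{0,*}|$ ensures $\|\widetilde E_t\|\le\rho$ for all $t$. Under the additional hypothesis, it also ensures $\|\widetilde E_{t+1}-\widetilde E_t\|\le\delta$.

**Removing the diagonal.** Take two identical copies of the system and define
$$E_t=\begin{pmatrix}0&\widetilde E_t\\ \widetilde E_t&0\end{pmatrix}.$$
This matrix has zero diagonal, obeys the same norm and drift bounds, and gives each copy its prescribed perturbation. By induction, the method follows the prescribed trajectory from zero momentum. The Hessians are eventually periodic, and (5.2) gives geometric growth. $\square$

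### 5.2 Two scalar trajectories

Appendix B constructs the following pulses, which implement the two mechanisms of Section 3.2.

**Lemma 5.2 (Momentum supplied by drift).** *If $k$ exceeds a universal constant, there are a pulse and a vector $b$ with*
$$\|R\|\le C/k,\qquad \|SRS^\top-R\|\le Cr.$$

**Lemma 5.3 (Momentum stored at the minimizer).** *Let $k>1$ and $Z=r^{-(1-1/k)/3}$. If $Z$ exceeds a universal constant, there is a pulse with*
$$\|\zeta\|\le9,\qquad \|\xi\|\ge cZ^{(8k+1)/(8k+2)}.$$

### 5.3 Completing the proofs

Take the constant $C$ in the theorems large. If $C/k\le\rho<1$, then $k$ is large and $\delta=4kr$. Lemma 5.2 supplies both hypotheses of Lemma 5.1. This proves Theorem 2.1(ii), and it also covers the term $1/k$ in Theorem 2.2(ii).

If $C\kappa^{-\alpha'(k)}\le\rho<1$, then $Z\ge\kappa^{\alpha(k)}$ is large. Apply Lemma 5.3 with $b=\xi/\|\xi\|^2$. By (5.1),
$$\|R\|\le3\|\zeta\|/\|\xi\|=O(\kappa^{-\alpha'(k)}).$$
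Lemma 5.1 now completes the proof of Theorem 2.2(ii). $\square$

## 6 Conclusion

For the tuning (2.2), limiting the drift of the whole Hessian to $\delta$ improves the $\kappa^{-1/2}$ threshold by a factor of order $\min\{1/\delta,\sqrt\kappa\}$. Limiting only the diagonal gives less. The gate lets momentum outlast a large change in curvature, and this holds the threshold at order $\kappa^{-1/6}$ over a polynomial range of drift rates.

We have not determined the exact diagonal-drift threshold for $1<\delta\sqrt\kappa<\log\kappa$. We also leave open the smallest dimensions in which the two instabilities occur.

## A Details of the convergence proof

We repeatedly use the identity
$$p^2=\beta^2y^2+2ph-h^2. \tag{A.1}$$

### A.1 Variation of the scales

Each of $\nu,\sigma,\lambda$ changes by a factor of at most $e^{\delta/2}$ per step, and $\delta\le10^{-3}$. Since $|a-\bar a|\le2\delta a$, we also have
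$$
|\log(\sigma/\bar\sigma)|\le|\log(\nu/\bar\nu)|\le C\delta a/\nu^2. \tag{A.2}
$$
If $\lambda>\bar\lambda$, then $M\delta<\lambda\le\sqrt a$ and $\lambda-\bar\lambda\le\delta\lambda$. This observation and $\gamma\le\sqrt a$ give, respectively,
$$
\lambda-\bar\lambda\le a/M,\qquad \gamma\lambda\le\gamma\lambda_*+a. \tag{A.3}
$$
Finally, $\theta\delta/2=2r-2\gamma$ and $\beta^2\le e^{-2r}$ imply
$$
\beta^2\bar\sigma\le e^{-2r}\lambda_*+e^{-2\gamma}(\sigma-\lambda_*)\le(1-\gamma)\sigma-(r-\gamma)\lambda_* .
$$
Consequently,
$$
\frac{\beta^2}\sigma\le\frac{1-\gamma}{\bar\sigma}-\frac{r\lambda_*}{2\sigma\bar\sigma}. \tag{A.4}
$$

### A.2 Proof of Lemma 4.1

The function $\psi$ is nondecreasing and $2$-Lipschitz in $\lambda$. By (A.3),
$$G:=G_{\lambda,\bar\sigma}(x,y)\le G_t+2ax^2/M.$$
It therefore suffices to prove the lemma with $G$ in place of $G_t$ and without the term $2/M$.

The second term of $\chi$ integrates to at most $2\lambda_*$, because $r+\lambda_*\le1$. Hence
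$$\lambda+z_-\le\psi(z)\le4\lambda+z_-. \tag{A.5}$$

For $\sigma'\in\{\sigma,\bar\sigma\}$, write $G_{\lambda,\sigma'}=y^2/\sigma'+Q$, where
$$Q(x,y)=x^2q(y/x),\qquad q(z)=\big(\psi(z)-z_-^2/\sigma'\big)_+,\qquad Q(0,y)=0 .$$
The Lipschitz function $q$ vanishes for $z\le-4\sigma$, is nonincreasing for $z\ge0$, and is constant for $z\ge\lambda$. From its formula, almost everywhere,
$$
0\le q\le8\sigma,\qquad |q'|\le C\lambda_*/r,\qquad |zq'(z)|\le C\sigma. \tag{A.6}
$$

**Case 1: $|u|\ge a|x|/2$.** Here $|h|\le3|u|$. We change the arguments of $Q$ one at a time.

- Replacing $\bar\sigma$ by $\sigma$ adds at most $C\delta\sigma x^2$.
- Replacing $y$ by $\beta y$ adds at most $Cr\sigma x^2$, by (A.6).
- Replacing $\beta y$ by $p$ adds at most $C(\lambda_*/r)|xh|\le C(\lambda_*/r)u^2/a$.

It remains to move $x$ to $x^+=x-p$ if the update is accepted. If $x^+p\ge0$, monotonicity of $q$ shows that $Q$ does not increase. If $x^+p<0$ and $|p|\ge4\sigma|x^+|$, the new value of $Q$ is zero. Otherwise $x$ and $x^+$ have the same sign, $|x^+|\le2|x|$, and $|p|\le8\sigma|x|$. Since $\partial_xQ=x(2q-zq')$, the increase is then at most $C\sigma^2x^2$.

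By (A.1) and (A.4), $p^2/\sigma\le(1-\gamma)y^2/\bar\sigma+2W/\sigma$. We also have $\gamma,r,\delta\le\sigma$, $Q\le8\sigma x^2$, and $x^2\le4u^2/a^2$. Adding the estimates gives
$$
G_{t+1}\le(1-\gamma)G-ax^2+\frac{2W}\sigma+C\Big(\frac{\lambda_*}r+\frac{\sigma^2}a\Big)\frac{u^2}a .
$$

In the remaining cases $|u|<a|x|/2$. By symmetry take $x>0$, so $ax/2<h<3ax/2$. Put $z=y/x$ and $z'=p/x$.

**Case 2: $p\le0$.** The update is rejected, $z<z'\le0$, and
$$z'-z\ge a/2+r|z|\ge r(r+|z|)/2.$$
As $\chi$ is nondecreasing on the negative axis,
$$
\psi(z)-\psi(z')\ge\frac a2+r|z|+\frac{\gamma\lambda_*}2\mathbf 1\{|z|\le\lambda_*\}\ge c\big(a+\gamma\psi(z)\big).
$$
The last step uses (A.3), (A.5), and $r|z|\ge\gamma\lambda_*$ when $|z|>\lambda_*$. This proves the claim if $G_{t+1}=P(x,p)$.

Otherwise $G_{t+1}=p^2/\sigma>P(x,p)\ge x|p|$, so $|p|>\sigma x$. Identity (A.1) then gives $p^2\le\beta^2y^2-\sigma ax^2$. By (A.4), $G_{t+1}\le(1-\gamma)G-ax^2$.

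**Case 3: $p>0$.** The update is accepted. We have
$$
G\ge P(x,y)+\frac{y_+^2}{\bar\sigma},\qquad \frac{p^2}\sigma\le(1-\gamma)\frac{y_+^2}{\bar\sigma}+\frac{2W}\sigma. \tag{A.7}
$$
For $y<0$, the second inequality follows from $p\le h$. Next,
$$Q(x^+,p)\le x^2\big[\psi(z')-\lambda\min\{z',1\}\big].$$
Indeed, the left side vanishes if $p\ge x$, and it is at most $x(x-p)\psi(z')$ if $p<x$.

The difference $\psi(\beta z)-\psi(z)$ is nonpositive unless $0<\beta z<\lambda$. In that range it is at most
$$rz\max\chi\le z(r+\lambda_*/\Lambda)\le\lambda\beta z/2\le\tfrac\lambda2\min\{z',1\}.$$
Therefore $Q(x^+,p)\le P(x,y)-x^2I$, where
$$I=\int_{\beta z}^{z'}\chi+\frac\lambda2\min\{z',1\}.$$
The interval of integration has length $h/x\ge a/2\ge r^2/2$. We need two lower bounds on $I$.

First, $I\ge\gamma\lambda_*/4$. If $z'\ge r$, the second term suffices. Otherwise integrate over $[z'-r^2/2,z']\subset[-r,r]$, where $\chi\ge\lambda_*/(2\Lambda r)$.

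Second, $I+W/(\sigma x^2)\ge a/2$. If $z'\le\lambda$, the integral suffices. If $z'>\lambda\ge\sqrt a$, the second term of $I$ suffices. If $z'>\lambda$ and $\lambda<\sqrt a$, then (4.1) gives $\lambda=\sigma$, and so $W/(\sigma x^2)\ge h/x\ge a/2$.

Finally, $p>0$ implies $z_-\le2a$, so $\gamma\psi(z)\le4\gamma\lambda_*+6a$. Averaging the two lower bounds gives
$$Q(x^+,p)\le(1-c\gamma)P(x,y)-cax^2+W/\sigma.$$
Together with (A.7), this completes the proof. $\square$

### A.3 Proof of Lemma 4.2

The norm $N_\nu$ satisfies $|y|\le\frac43N_\nu(x,y)$ and $N_\nu(x,0)\le N_\nu(x,y)$. By convexity, moving $y$ toward zero cannot increase it.

**One step with fixed scales.** Put $N=N_\nu(x,\beta y)$ and $N^+=N_\nu(x^+,p)$. We claim that
$$(N^+)^2\le N^2-W/3+C\nu^3u^2/a^2. \tag{A.8}$$
On a rejected step, $p$ lies between $0$ and $\beta y$, and $W=0$, so the claim holds.

On an accepted step, assume $p,h>0$ by symmetry. Set $X=\nu x$ and $\epsilon=\nu|u|/a$. Since $a\le\nu^2$,
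$$0<h\le\nu(X+\epsilon).$$
If $N\le100\epsilon$, then $h\le C\nu\epsilon$ and $p\le C\epsilon$. Hence $N^+\le N+h+3\nu p\le N+C\nu\epsilon$ and $W\le C\nu\epsilon^2$, which proves (A.8).

Otherwise rescale so that $N=1$. Then $-0.01<X\le1/3$, $\beta y\le1-X$, $h\le\nu$, and
$$p\le1-X+\nu(X+0.01)\le1.01.$$
It follows that
$$(1-2\nu/3)p+X\le1-\nu\big(\tfrac23-\tfrac53X-0.01\big)\le1.$$
Using $\nu x^+=X-\nu p$ and $\nu\le0.26$, we obtain
$$
-0.01\le p+\nu x^+\le1-\nu p/3,\qquad -0.82\le3\nu x^+\le1-3\nu p .
$$
Since $1-\nu p/3\ge0.9$, these bounds give $N^+\le1-\nu p/3\le1-W/3$. This proves (A.8).

Identity (A.1) and $\beta|yh|\le|ph|+h^2$ also give $p^2\le\beta^2y^2+4W-\beta|yh|$. Therefore
$$
U_{t+1}\le\frac{15N^2+\beta^2y^2-W-\beta|yh|}\sigma+C\frac{\nu^3u^2}{\sigma a^2}. \tag{A.9}
$$

**Changing the scales.** By (A.4), $\beta/\sqrt\sigma\le1/\sqrt{\bar\sigma}$. Monotonicity in the momentum and (A.2) then give
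$$
\frac N{\sqrt\sigma}\le\frac{N_{\bar\nu}(x,y)}{\sqrt{\bar\sigma}}+3|x|\Big|\frac\nu{\sqrt\sigma}-\frac{\bar\nu}{\sqrt{\bar\sigma}}\Big|
\le\frac{N_{\bar\nu}(x,y)}{\sqrt{\bar\sigma}}+\frac{C\delta a|x|}{\nu\sqrt\sigma}.
$$
Square this inequality and use $a|x|\le|h|+|u|$, $\nu\ge\max\{M\delta,\sqrt a\}$, and $\sigma\ge M\delta$. The result is
$$
\frac{15N^2}\sigma-\frac{15N_{\bar\nu}(x,y)^2}{\bar\sigma}
\le\frac{C\delta}\sigma\Big(ax^2+\frac{a|xy|}\nu\Big)
\le\frac{Cax^2}M+\frac{C|yh|}{M\sigma}+\frac{C\delta|uy|}{\sigma\sqrt a}.
$$
For large $M$, the term $-\beta|yh|/\sigma$ in (A.9) absorbs the middle term. Young's inequality and $\delta\le\lambda_*$ bound the last term by
$$\frac{r\lambda_*y^2}{2\sigma\bar\sigma}+C\frac{\lambda_*}r\frac{u^2}a.$$
Applying (A.4) to $\beta^2y^2/\sigma$ cancels the first summand and finishes the proof. $\square$

### A.4 Proof of Lemma 4.3

An accepted move lowers $x^\top Kx$ by twice the work, up to the second-order term $s^\top Ks$. We show that, over time, this term consumes only part of the decrease.

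**A scalar estimate.** Let $\hat h_t=h_{t-1}-a_{t-1}s_{t-1}$ and $e_t=h_t-\hat h_t$, with $\hat h_0=h_0$ and $s_{-1}=0$. Define
$$
\varphi_a(y,h)=\min\{(h\operatorname{sgn}y)_-,\,a|y|\},\qquad
\Phi_t=\frac{y_t^2}5-\frac{2\varphi_{\bar a}(y_t,\hat h_t)^2}{\bar a}.
$$
Then $0\le\Phi_t\le y_t^2/5$. We claim that
$$\Phi_{t+1}+as^2\le\Phi_t+1.9\,W+Ce_t^2/a. \tag{A.10}$$

Write $\varphi=\varphi_a(y,h)$ and $\Psi=y^2/5-(2+\frac3{40})\varphi^2/a$. The function $\varphi_a$ is $1$-Lipschitz in $h$, and replacing $a$ by $\bar a$ changes $\varphi_a^2/a$ by a factor of at most $\exp(\delta)\le1.002$. Young's inequality gives $\Psi\le\Phi_t+Ce_t^2/a$. It remains to prove $\Phi_{t+1}+as^2\le\Psi+1.9\,W$. This is immediate if $h=0$, so assume $h>0$ by symmetry.

If $p\le0$, then $s=0$, $y<0$, and $y^2-p^2\ge|y|h\ge\varphi^2/a$. Also $\varphi^2-\varphi_a(p,h)^2\le a^2(y^2-p^2)$. Since $\frac15-2a\ge\frac3{40}$,
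$$\Phi_{t+1}\le\frac{y^2}5-\frac{2\varphi^2}a-\frac3{40}(y^2-p^2)\le\Psi.$$

If $p>0$, then $s=p$ and $\varphi_a(p,h-ap)=(ap-h)_+$. Apply the inequality $1\le\frac32z+2(1-z)_+^2$, valid for $z\ge0$, at $z=h/(ap)$. Together with $p^2\le y_+^2+2W$, it gives
$$\Phi_{t+1}+as^2\le p^2/5+1.5\,W\le y_+^2/5+1.9\,W.$$
Finally, $y_+^2/5\le\Psi$, because $\varphi=0$ for $y\ge0$ and $\varphi^2/a\le y^2/16$ for $y<0$. This proves (A.10).

**Summing over coordinates.** Full drift implies $\|A_t^{-1/2}(K_t-K_{t-1})A_t^{-1/2}\|\le C\delta$. In vector form,
$$e_t=(K_t-K_{t-1})x_t-J_{t-1}s_{t-1}.$$
With $\Omega_t=s_t^\top A_ts_t$, we therefore have
$$\sum_i e_{t,i}^2/a_{t,i}\le C\delta^2B_t+C\rho^2\Omega_{t-1}.$$
Expanding the quadratic also gives
$$
x_{t+1}^\top K_tx_{t+1}\le x_t^\top K_{t-1}x_t+C\delta B_t-2\sum_iW_{t,i}+(1+\rho)\Omega_t .
$$
Set
$$
\mathcal U_t=\frac{20}{\lambda_*}\Big[x_t^\top K_{t-1}x_t+\frac{41}{40}\sum_i\Phi_{t,i}+\frac{\Omega_{t-1}}{80}\Big].
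$$
Since $\frac{41}{40}\cdot1.9<2-\frac1{20}$, the bracket increases in one step by at most
$$
C\delta B_t-\frac1{20}\sum_iW_{t,i}+\Big(\rho-\frac1{80}\Big)\Omega_t+\Big(C\rho^2-\frac1{80}\Big)\Omega_{t-1}.
$$
The last two terms are nonpositive for small universal $\rho$, and $\delta/\lambda_*=1/M$. The size bound on $\mathcal U_t$ follows from $\Omega_{t-1}\le\|y_t\|^2/16$. $\square$

## B Details of the divergence constructions

Throughout this appendix $\delta=4kr\le1$. Prescribing a gradient $h$ means choosing $u=h-ax$.

### B.1 Proof of Lemma 5.2

Set $\omega=\delta/1000$, $n=\lceil10/\omega\rceil$, and $m=\lceil1/(50\omega)\rceil$, so that $r/\omega=250/k$. The *ramp* consists of the numbers $\omega^2e^{-\delta j}$, $j\ge1$, that exceed $r^2$. Their sum is at most $\omega^2/\delta=\omega/1000$, and their number $\ell$ is at most $2\delta^{-1}\log(\omega/r)$. For large $k$, we thus have $\beta^{2n+m+\ell}\ge0.9$.

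**One cycle.** Start with momentum $Y>0$ and position in $[-2Y,0]$. Perform the following stages, where $-X$ denotes the position after stage 1.

| Stage | Steps | Curvature | Input |
|---|---|---|---|
| 1 | $n$ | $r^2$ | $h=r^2Y$ |
| 2 | $j=1,\dots,n$ | $r^2$ | $u=r^2X(1-j/n)$ |
| 3 | $\ell$ | ramp, increasing | $u=0$ |
| 4 | until the position reaches or crosses zero | $\omega^2$ | $u=0$ |
| 5 | $\ell$ | ramp, decreasing | $u=0$ |

Consecutive curvatures, including those across cycles, obey the drift bound.

In stage 1, the momentum stays in $[0.9Y,Y]$ and every update is accepted. Hence
$$9Y/\omega\le X\le(n+2)Y\le11Y/\omega.$$
While the position remains $-X$, the gradients in stages 2 and 3 and in the first $m$ steps of stage 4 are negative. For large $k$, their total magnitude is at most
$$X\big(nr^2+\omega/1000+m\omega^2\big)<Y/2.$$
The momentum thus stays above $0.9Y-Y/2>0$, and all these updates are rejected.

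The constant negative gradient in stage 4 eventually reverses the momentum. Reflect signs at that moment, and denote the subsequent displacements by $s_1,s_2,\dots$ and the positions after them by $x_1,x_2,\dots$. Then $0<s_1\le\omega^2X$, and as long as $x_j>0$,
$$s_{j+1}=\beta s_j+\omega^2x_j,\qquad x_{j+1}=x_j-s_{j+1}.$$
This linear recurrence has nonreal characteristic roots, because $1-\sqrt\beta<\omega<1$. There is consequently a first index $j_*$ with $x_{j_*}\le0$.

Let $s_{\max}=\max_{j\le j_*}s_j$. As in the proof of Lemma C.2 of Anonymous (2026), summing (A.1) gives $s_{\max}^2\le2\omega^2X(X+s_{\max})$. Thus $s_{\max}\le2\omega X$. For a lower bound, sum $s_{j+1}^2-\beta^2s_j^2\ge\omega^2x_js_{j+1}$ over $1\le j<j_*$:
$$
s_{j_*}^2\ge\frac{\omega^2x_1^2}2-2r\sum_{j<j_*}s_j^2\ge\omega^2X^2\Big(0.49-\frac{4r}\omega\Big)\ge\frac{\omega^2X^2}4 .
$$

The final position has magnitude at most $s_{j_*}$ and is zero or opposite in sign to the momentum. During stage 5, the momentum magnitude stays above $(0.9-\omega/1000)s_{j_*}$, so all updates are rejected. Its final magnitude $Y'$ satisfies
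$$Y'\ge s_{j_*}/2\ge\omega X/4\ge2Y,$$
and the position has magnitude at most $2Y'$. The cycle can therefore be repeated with signs reversed.

**The pulse.** One step from $(0,0)$ with $a=r^2$ and $h=1$ gives the state $(-1,1)$. Repeat the cycle until the last one starts with momentum magnitude at least $r^{-2}$.

In a cycle that starts with magnitude $Y$, the sequence $\zeta$ is supported on the $2n$ steps of stages 1 and 2. It changes by at most $3rY$ between consecutive steps, including at both ends. On its support, both $|\zeta_l|$ and $|\xi_l|$ are at most $CrY/\omega$.

Now let $Y$ refer to the last cycle. Earlier cycles contribute geometric sums, and the initial step has $|\zeta_0|=1/r\le rY$. Hence
$$
\|\zeta\|^2+|\langle\zeta,\xi\rangle|\le\frac{Cr^2Y^2}{\omega^3},\qquad \|S\zeta-\zeta\|^2\le\frac{Cr^2Y^2}\omega .
$$

On the first $m$ steps of stage 4 of the last cycle, $\xi$ is constant with magnitude $\omega X\ge9Y$. On these steps take $b$ proportional to $\min\{j,m+1-j\}$, $j=1,\dots,m$, and set $b=0$ elsewhere. Normalize so that $\langle b,\xi\rangle=1$. Then
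$$\|b\|^2\le C\omega/Y^2,\qquad \|Sb-b\|^2\le C\omega^3/Y^2.$$
Substitution in (5.1) gives $\|R\|\le C(r/\omega+r^2/\omega^2)\le C/k$. Similarly,
$$
\begin{aligned}
\|SRS^\top-R\|&\le2\|S\zeta-\zeta\|\|b\|+2\big(\|\zeta\|+|\langle\zeta,\xi\rangle|\|b\|\big)\|Sb-b\|\\
&\le C(r+r^2/\omega)\le Cr. \qquad\square
\end{aligned}
$$

### B.2 Proof of Lemma 5.3

Note that $Z\le r^{-1/3}$ and $r^{1/k}=rZ^3$. We use $e^{-r-r^2}\le\beta\le e^{-r}$.

**Creating momentum.** At curvature $1/16$, prescribe the gradients $-1$ and $1+\beta$. Both updates are accepted, and the states are
$$(0,0)\to(1,-1)\to(0,1).$$
The perturbations have magnitudes at most $1$ and $2$, so the total cost is at most $80$.

**Storing it.** Take $\ell=\lceil2\delta^{-1}\log(1/r)\rceil$ steps with $u=0$ and curvatures $\max\{r^2,e^{-\delta j}/16\}$, $j=1,\dots,\ell$. The gradient is zero, so the position stays at zero. The last curvature is $r^2$. Since $r\ell$ lies between $\log(1/r)/(2k)$ and $\log(1/r)/(2k)+r$, the remaining momentum $Y=\beta^\ell$ satisfies
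$$crZ^3\le Y^2\le rZ^3.$$

**Moving outward.** Take $n=\lfloor1/(rZ)\rfloor\ge1/(2rZ)$ steps with $a=r^2$ and $h=r^2Y$. Because $\beta^n\ge1-1/Z\ge1/2$, the momentum stays in $[Y/2,Y]$ and all updates are accepted. The position reaches $-X$, where $nY/2\le X\le nY$. In particular,
$$X^2\ge cZ/r.$$
Each of these steps has $|\zeta_l|=r(Y+|x_l|)\le rnY$, so their total cost is at most $r^2n^3Y^2\le1$.

**Raising the curvature.** Put $j_*=\lfloor\log(kZ/4)/(\delta+r)\rfloor$. Take $j_*$ steps with $u=0$ and $a_j=r^2e^{\delta j}$, $j=1,\dots,j_*$. These curvatures are admissible, since $r^2kZ/4\le rZ/16\le1/16$.

We have $r^2j_*\le r\log(kZ)/5<\log2$, and therefore
$$e^{\delta j}\beta^{-j}\le2e^{(\delta+r)j}\le kZ/2\qquad(j\le j_*).$$
As long as the position remains $-X$, the momentum after step $j$ is at least
$$
\frac{\beta^jY}2-nY\,\frac{2r^2e^{\delta j}}\delta\ \ge\ \frac{\beta^jY}2\Big(1-\frac{e^{\delta j}\beta^{-j}}{kZ}\Big)>0 .
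$$
The gradients are negative, so by induction all $j_*$ updates are rejected.

Finally, $\delta/(\delta+r)=4k/(4k+1)$ and $k^{1/(4k+1)}\le2$ give $e^{\delta j_*}\ge ckZ^{4k/(4k+1)}$. For large $Z$, the output of the last stage yields
$$
\|\xi\|^2\ge X^2\sum_{j=1}^{j_*}a_j\ge\frac{cZ}r\cdot\frac{r^2(e^{\delta j_*}-1)}{4kr}\ge cZ^{(8k+1)/(4k+1)}.
$$
The total cost of the pulse is $\|\zeta\|^2\le81$. $\square$
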